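# Generalized min-up/min-down polytopes: a short proof with piles of cards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system moves among finitely many states over a discrete horizon. Minimum-time constraints bound from below the length of its stays in each state. No-spike constraints, for ordered states, forbid it to reverse direction too quickly. Rottner gave linear descriptions of the two associated polytopes, and we give a short, elementary proof of both. A point with denominator $M$ is represented by $M$ cards, kept in one pile per state. The inequalities become comparisons between the top and the bottom of a pile at different times, and the cards trace $M$ feasible trajectories whose average is the point. In the first polytope, the minimum times may depend on the state. In the second they are common to all states, as in Rottner's theorem, but the up and down times may now differ. We impose the no-spike inequalities from the very start of the horizon, and show that this is necessary.

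---

Let $\mathcal T=\{1,\dots,T\}$ be the time steps and $\mathcal N=\{0,\dots,n\}$ the states of a system. A *trajectory* is a sequence $h_1,\dots,h_T$ of states. A *run* on a set of states is a maximal interval of time steps during which the trajectory lies in that set, and a run on a single state is a *stay*. A run is *complete* if it contains neither time $1$ nor time $T$. A complete run $\{r,\dots,t-1\}$ is *entered* at time $r$, is *left* at time $t$, and has length $t-r$.

The *minimum-time constraints* require each complete stay in state $i$ to have length at least $L^i$. The *no-spike constraints* require, for every $i$, that complete runs on the states $j\ge i$ have length at least $L$, and that complete runs on the states $j<i$ have length at least $\ell$. For instance, when all these times equal $3$, the trajectory $(0,1,2,2,2,1,0)$ meets the no-spike constraints but not the minimum-time constraints.

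All minimum times are integers between $1$ and $T-1$. For a larger value the corresponding inequalities of [8] are void, which amounts to taking the value $1$.

Constraints of these kinds arise for generating units with several operating modes [5, 8] and in mixed-integer optimal control [9].

**Related work** With two states, both models reduce to min-up/min-down constraints. Their convex hull was described by Lee, Leung and Margot [4] in the state variables, and by Rajan and Takriti [7] with start-up variables added. Queyranne and Wolsey [6] treat the two-state case with cumulative variables, which lead to a dual network formulation. Cumulative variables also appear in Buchheim's continuous-time formulations [2]. Splitting an aggregate schedule into schedules of identical units is studied by Knueven, Ostrowski and Watson [3], and is an instance of integer decomposition in the sense of Baum and Trotter [1].

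The polytopes for any number of states and their linear descriptions are due to Rottner [8], who takes $L=\ell$ and leaves unequal times as a perspective. Her proofs, the only ones we know, extend a convex combination by one time step and estimate the weight of the points that are allowed to switch. For minimum times this is combined with a maximum-flow lemma. For no-spike constraints it needs two further induction hypotheses, which express the weight of recent arrivals as maxima of partial sums, two lemmas bounding these maxima, and four cases of transition. Our references are to the preprint of January 13, 2023.

In this paper we reprove both descriptions, allowing $L\ne\ell$ in the second. From [8] we keep the inequalities, the differences between consecutive levels, the step-by-step construction, and the idea that the latest arrivals in a state should be the first to continue in the same direction. What we add is to use cumulative variables, as in [6], as *positions* of cards that never shift within a pile. There is then no need to track which cards are allowed to switch: feasibility is checked afterwards, by comparing the position of a card with the two ends of its pile. No result of the works above is used in the proofs.

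Section 1 introduces the piles and treats the minimum-time polytope. Section 2 treats the no-spike polytope, and records two corrections that the printed indices in [8] require.

## 1 The Minimum-Time polytope

The *vector* $(x,u)$ of a trajectory is binary. It has $x^i_t=1$ when $h_t=i$ and, for $t\ge2$, $u^i_t=1$ when state $i$ is entered at time $t$. Throughout the paper we abbreviate
$$w^i_t=u^i_t+x^i_{t-1}-x^i_t ,$$
which here indicates that state $i$ is left at time $t$. The vectors of trajectories are the binary solutions of
$$\sum_{i\in\mathcal N}x^i_t=1\qquad (t\in\mathcal T),\tag{1}$$
$$0\le u^i_t\le x^i_t,\qquad u^i_t\le 1-x^i_{t-1},\qquad w^i_t\ge0\qquad (i\in\mathcal N,\ 2\le t\le T).\tag{2}$$
The minimum-time constraints are expressed by the turn-on inequalities
$$\sum_{r=t-L^i+1}^{t}u^i_r\le x^i_t\qquad (i\in\mathcal N,\ L^i<t\le T).\tag{3}$$
Indeed, a trajectory violates (3) exactly when a stay in state $i$ is both entered and left within the $L^i$ time steps of the sum.

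The *minimum-time polytope* $\mathcal P^{MT}$ is the convex hull of the binary solutions of (1)–(3).

### 1.1 Valid inequalities

Rottner's strengthened upper bound inequalities can be written as
$$u^i_t+w^i_t\le\sum_{j\in\mathcal N}u^j_t\qquad (i\in\mathcal N,\ 2\le t\le T).\tag{4}$$

**Proposition 1.** *Inequalities (4) are valid for $\mathcal P^{MT}$.*

*Proof.* If $h_{t-1}=h_t$, both sides vanish. Otherwise the right side is $1$, and state $i$ is not both entered and left at time $t$. □

### 1.2 Complete description of the minimum-time polytope

**Definition 1.** $\mathcal Q^{MT}$ is the set of points of the unit cube that satisfy (1)–(4).

Fix $(x,u)\in\mathcal Q^{MT}$ and a positive integer $M$ such that $M(x,u)$ is integral. Define the integers
$$a^i_t=M\Big(x^i_1+\sum_{r=2}^t u^i_r\Big),\qquad b^i_t=M\sum_{r=2}^t w^i_r=a^i_t-Mx^i_t .$$

Give each state a column of *slots*, numbered upward by the integers, and take $M$ cards. We will move the cards so that, at time $t$, those in column $i$ fill exactly the slots $p$ with
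$$b^i_t<p\le a^i_t .\tag{5}$$
These cards form *pile $i$*. A card keeps its slot until it is picked up, and the piles that it visits form its trajectory.

**Lemma 1.** *If $s,t\in\mathcal T$ and $t-s\le L^i$, then $b^i_t\le a^i_s$.*

*Proof.* Inequality (3) says that $b^i_t\le a^i_{t-L^i}$ for $t>L^i$, and by (2) the sequences $a^i$ and $b^i$ are nondecreasing. With $t'=\max(t,L^i+1)$ we obtain $b^i_t\le b^i_{t'}\le a^i_{t'-L^i}\le a^i_s$. □

**Theorem 1.** *For all minimum times $L^i\in\{1,\dots,T-1\}$, we have $\mathcal Q^{MT}=\mathcal P^{MT}$. More precisely, if $(x,u)\in\mathcal Q^{MT}$ and $M(x,u)$ is integral, then $(x,u)$ is the average of the vectors of $M$ trajectories satisfying the minimum-time constraints.*

*Proof.* Proposition 1 gives $\mathcal P^{MT}\subseteq\mathcal Q^{MT}$. The vertices of $\mathcal Q^{MT}$ are rational, so it suffices to prove the second assertion.

By (1), the $M$ cards can be placed according to (5) at time $1$. To pass from $t-1$ to $t$, remove the bottom $Mw^i_t$ cards of each pile $i$. They exist because $b^i_t\le a^i_{t-1}$. Then deal the removed cards onto the tops of the piles, giving $Mu^i_t$ of them to pile $i$. By (1), the numbers of cards removed and dealt are both $m=M\sum_j u^j_t$, and (5) now holds at time $t$.

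Choose a deal that returns as few cards as possible to their own pile. Suppose that a card returns to pile $i$. Then at most $Mu^i_t+Mw^i_t-1$ of the $m$ cards come from or go to pile $i$, and this is less than $m$ by (4). So some card neither comes from nor goes to pile $i$. Exchanging the destinations of these two cards reduces the number of returns, a contradiction.

Hence no card returns. At time $t$, exactly $Mu^i_t$ cards enter state $i$ and $Mx^i_t$ cards are in it, so the vectors of the $M$ trajectories average to $(x,u)$.

Finally, suppose that a card enters pile $i$ at time $r$, in slot $p$, and next leaves it at time $t$. It came in at the top and went out at the bottom, so
$$a^i_{r-1}<p\le b^i_t .$$
Lemma 1 gives $t-(r-1)>L^i$, that is, $t-r\ge L^i$. □

## 2 The No-Spike polytope

We now encode a trajectory incrementally. For $1\le i\le n$, its binary vector has $x^i_t=1$ when $h_t\ge i$, and $u^i_t=1$ when $h_{t-1}<i\le h_t$. These variables again satisfy (2). By convention,
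$$x^0_t=1,\qquad x^{n+1}_t=0,\qquad u^0_t=u^{n+1}_t=0,\qquad\text{so that}\qquad w^0_t=w^{n+1}_t=0.$$

The *no-spike polytope* $\mathcal P^{NS}$ is the convex hull of the vectors of the trajectories that satisfy the no-spike constraints. In [8] these vectors are given as the binary solutions of (2), the order constraints $x^i_t\ge x^{i+1}_t$, and the turn-on and turn-off inequalities of each level $i$. The two definitions agree, by the observation following (3) applied to $x^i$ and to $1-x^i$.

Call a complete stay a *peak* if it is entered from below and left downward, and a *valley* if it is entered from above and left upward.

**Lemma 2.** *A trajectory satisfies the no-spike constraints if and only if its peaks have length at least $L$ and its valleys have length at least $\ell$.*

*Proof.* A peak in state $i$ is a complete run on the states $j\ge i$. Conversely, every complete run on the states $j\ge i$ contains a peak, namely any stay in its highest state. Valleys are symmetric. □

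### 2.1 Valid inequalities

Following [8], for $i\in\mathcal N$ put
$$\tilde x^i_t=x^i_t-x^{i+1}_t,\qquad \tilde u^i_t=u^i_t-u^{i+1}_t,\qquad \tilde w^i_t=w^i_t-w^{i+1}_t .$$
For $i\in\mathcal N$ and $1\le s\le t\le T$, the *generalized turn-on* and *turn-off inequalities* are
$$\sum_{r=s+1}^t\tilde u^i_r\le\tilde x^i_t\qquad\text{if } t-s\le L,\tag{6}$$
$$\tilde x^i_s+\sum_{r=s+1}^t\tilde u^i_r\ge0\qquad\text{if } t-s\le \ell.\tag{7}$$
The case $s=t$ gives the order constraints, and the case $s=t-1$ gives the generalized order inequalities of [8].

**Proposition 2.** *Inequalities (6) and (7) are valid for $\mathcal P^{NS}$.*

*Proof.* For a trajectory, $\tilde x^i_t$ indicates that $h_t=i$. The value $\tilde u^i_r$ is $1$ if state $i$ is entered from below at time $r$, is $-1$ if it is left upward at time $r$, and is $0$ otherwise. So the sum in (6) and (7) equals $E-X$, where $E$ counts the stays in $i$ entered from below, and $X$ those left upward, at times $s+1,\dots,t$.

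If $t-s\le L$, a stay counted by $E$ contains time $t$ or is counted by $X$, since otherwise it is a peak shorter than $L$. Thus $E\le X+\tilde x^i_t$. If $t-s\le\ell$, a stay counted by $X$ contains time $s$ or is counted by $E$, since otherwise it is a valley shorter than $\ell$. Thus $X\le E+\tilde x^i_s$. □

**Definition 2.** $\mathcal Q^{NS}$ is the set of points of the unit cube that satisfy (2), (6) and (7).

**Remark.** For $L=\ell$, this is the system (16)–(23) of [8], written in the variables $(x,u)$, with each inequality imposed at all times where its terms are defined. Definitions 3 and 4 of [8] print the inequalities differently in two respects, and both must be corrected. In the examples below, $n=2$, $T=4$ and $L=\ell=3$.

1. In [8, (13)], the index $t-L$ must be $t-k-1$, as it is in [8, (22)]. As printed, the inequality with $i=2$, $k=1$, $t=4$ cuts off the feasible trajectory $(0,1,1,2)$.
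2. The inequalities cannot be restricted to $t>L$. The average of the vectors of $(0,1,0,0)$ and $(2,2,2,1)$ satisfies (2), and it satisfies (6) and (7) whenever $t-s\le1$ or $t=4$. Yet it violates the valid inequality (6) for $i=1$, $s=1$, $t=3$, which reads $\tfrac12\le0$.

### 2.2 Complete description of the no-spike polytope

Fix $(x,u)\in\mathcal Q^{NS}$ and a positive integer $M$ such that $M(x,u)$ is integral. We use the piles (5) again, now with
$$a^i_t=M\Big(\tilde x^i_1+\sum_{r=2}^t \tilde u^i_r\Big),\qquad b^i_t=M\sum_{r=2}^t \tilde w^i_r=a^i_t-M\tilde x^i_t .$$
Each end of a pile may now move in either direction. In this notation, (6) and (7) read
$$b^i_t\le a^i_s\qquad\text{if } 0\le t-s\le L,\tag{8}$$
$$b^i_s\le a^i_t\qquad\text{if } 0\le t-s\le \ell.\tag{9}$$

**Theorem 2.** *For all $L,\ell\in\{1,\dots,T-1\}$, we have $\mathcal Q^{NS}=\mathcal P^{NS}$. More precisely, if $(x,u)\in\mathcal Q^{NS}$ and $M(x,u)$ is integral, then $(x,u)$ is the average of the vectors of $M$ trajectories satisfying the no-spike constraints.*

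*Proof.* By Proposition 2 and the rationality of vertices, it again suffices to prove the second assertion. The pile sizes $M\tilde x^i_1$ are nonnegative and sum to $M$, so the cards can be placed according to (5) at time $1$. To pass from $t-1$ to $t$, make two passes over the piles, each starting with an empty hand.

- *Upward pass.* Visit the piles $0,1,\dots,n$ in order. At pile $i$, move the **top** from $a^i_{t-1}$ to $a^i_t$, either by laying down cards from the hand or by picking cards up. The hand loses $M\tilde u^i_t$ cards, so its size goes from $Mu^i_t$ to $Mu^{i+1}_t$.
- *Downward pass.* Visit the piles $n,\dots,1,0$ in order. At pile $i$, move the **bottom** from $b^i_{t-1}$ to $b^i_t$ in the same way. The hand gains $M\tilde w^i_t$ cards, so its size goes from $Mw^{i+1}_t$ to $Mw^i_t$.

Since $u,w\ge0$, the hand never runs short, and since $u^{n+1}_t=w^0_t=0$, it is empty after each pass. By (8) and (9),
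$$\max(b^i_{t-1},b^i_t)\le\min(a^i_{t-1},a^i_t).$$
So every slot to be emptied is occupied at time $t-1$, and the two passes touch different slots. Hence (5) holds at time $t$, and each card has moved at most once, either from a top to the top of a higher pile, or from a bottom to the bottom of a lower pile.

The cards with $h_{t-1}<i\le h_t$ are those in hand when the upward pass reaches pile $i$, and there are $Mu^i_t$ of them. The piles $j\ge i$ hold $M\sum_{j\ge i}\tilde x^j_t=Mx^i_t$ cards. So the vectors of the $M$ trajectories average to $(x,u)$.

Finally, suppose that a card enters pile $i$ at time $r$, in slot $p$, and next leaves it at time $t$.

- If this stay is a peak, the card came in at the top and went out at the bottom. Then $a^i_{r-1}<p\le b^i_t$, and (8) forces $t-r\ge L$.
- If it is a valley, the card came in at the bottom and went out at the top. Then $a^i_t<p\le b^i_{r-1}$, and (9) forces $t-r\ge\ell$.

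By Lemma 2, every card follows a trajectory that satisfies the no-spike constraints. □

## 3 Conclusion and perspectives

Theorem 1 recovers Theorem 1 of [8]. For $L=\ell$, Theorem 2 recovers Theorem 3 and Corollaries 1 and 2 of [8], with the indices read as in the Remark. Both proofs rest on one observation: a card can pass from one end of a pile to the other only if its slot was beyond the first end at one time and is overtaken by the second end later, and the inequalities say how long this takes. The proofs also give the integer decomposition property, with an explicit way to split an aggregate schedule among identical units.

Proposition 2 and the construction in Theorem 2 use $L$ and $\ell$ for one state at a time. They therefore apply unchanged if each state has its own minimum peak length and minimum valley length. This does not cover no-spike constraints with arbitrary level-dependent times, because a short run on the states $j\ge i$ may then be forbidden although its peaks are allowed. We do not describe that polytope here.
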